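\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\intF}{\operatorname{int}\mathcal{F}}

\title{\LARGE\bf Parallel Distributed MPC with Reversible Maneuvers: Convergence without an Initial Plan to the Target and Settling-Time Bounds in Terms of the Deadlock Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a parallel, non-iterative distributed model predictive control (DMPC) scheme for dynamically decoupled nonlinear systems with arbitrary, possibly non-convex, coupled state constraints. The consistency constraint scheme of Wiltz, Chen and Dimarogonas must be supplied with feasible trajectories that already reach the terminal sets. Here, the initial trajectories only have to end at waypoints where the subsystems can wait. If these are connected to the target by feasible reversible maneuvers from given libraries, the state converges almost surely. For locally controllable subsystems that can rest anywhere and undo each step, a horizon of one covers every state that any controller can steer to the target through the interior of the constraints. For $n$ subsystems with at most $\Delta$ neighbors, at most $K$ maneuvers and bounded progress scores, a suitable tuning makes the terminal constraints settle at the target in expected time $n^{1+\varepsilon}(\Delta K)^{O(h/\varepsilon)}$, measured in maneuver durations. Here, $h$ is the number of subsystems that may have to cooperate in order to make progress. Neither $n$ nor $h$ needs to be known. An example shows that even a centralized controller can need $nK^{\Omega(h)}$ steps.
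\end{abstract}

\section{INTRODUCTION}

Distributed model predictive control (DMPC) replaces one large optimal control problem by many small ones. Coupled state constraints, such as collision avoidance, are a main obstacle to this decomposition, since two changes of plan can be harmless separately and infeasible together.

Sequential schemes let neighbors take turns \cite{RH}, and iterative schemes solve a joint problem by distributed optimization \cite{Carron,KMA}. Consistency constraints permit a single parallel optimization per time-step \cite{FS}. Wiltz, Chen and Dimarogonas \cite{WCD} showed how to update such constraints online for nonlinear dynamics and non-convex couplings. Their main result \cite[Theorem~2]{WCD} states recursive feasibility and asymptotic stability on the set $\mc X_N^0$ of states that admit a strictly feasible $N$-step trajectory into the terminal sets. It is extended to disturbances and to constraints among several subsystems in \cite{WCD2}. In both papers, this trajectory is an input of the algorithm. The coordination problem must therefore be solved before the controller starts, and the horizon must cover its solution.

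Recent parallel schemes only require predictions to end in some steady state \cite{Bodmer,Geurts,Studt}. They guarantee recursive feasibility and constraint satisfaction, but do not exclude deadlocks. Deadlock resolution has been developed specifically for collision avoidance \cite{Chen}. For path finding on graphs, completeness has been obtained by planning in groups that form on demand \cite{DisCoF,WinC}.

In this paper, we remove the need for an initial trajectory to the target, for subsystems that can wait and reverse their maneuvers, and we bound the time that coordination takes. The scheme contains the algorithm of \cite{WCD} as a special case and retains its general constraints, parallel optimization and neighbor-to-neighbor communication. We prove the following.
\begin{itemize}
\item The constraints always hold, and the state converges almost surely whenever the maneuver libraries contain a feasible reversible route to the target (Theorem~\ref{thm:conv}). For a class that includes the exactly discretized robots of \cite{WCD}, the horizon $N=1$ covers $\bigcup_{N'}\mc X^0_{N'}$ (Proposition~\ref{prop:region}).
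\item For finite libraries, the expected settling time is exponential only in the deadlock size. It is nearly linear in the network size if degrees, libraries, scores and deadlock size are bounded. If progress is possible near every unfinished subsystem, the average time that a subsystem spends unsettled is bounded independently of the network size (Theorem~\ref{thm:time}).
\item On networks of degree three, the settling-time bound is optimal up to an arbitrarily small power of the network size and a constant factor, depending on that power, in the exponent. This holds even among centralized controllers (Proposition~\ref{prop:lower}).
\end{itemize}
We are not aware of an earlier DMPC scheme with such time bounds under general non-convex coupled constraints.

The idea is to move the terminal sets. Randomly formed coalitions let their terminal sets perform a reversible random walk until they have made progress or are back where they began, so no route has to be stored. Large coalitions may block their neighbors for exponentially long times, and we balance this against their exponentially small probability. Several ingredients are known: funnels and maneuver libraries \cite{BRK,FDF}, improvement by groups of bounded size \cite{PMT}, width parameters for planning \cite{CG}, and random walks as a substitute for memory \cite{AKLLR}.

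Section~\ref{sec:problem} states the control problem. Section~\ref{sec:main} contains the algorithm and its guarantees, Section~\ref{sec:example} the lower bound, and Section~\ref{sec:conclusion} a discussion of the limitations.

\paragraph*{Notation} We write $x[\kappa|k]$ for a prediction for time $\kappa$ made at time $k$, $x_{i\in\mc I}$ for a family indexed by $\mc I$, and $\oplus$ for the Minkowski sum. Further, $\|x\|_Q^2=x^TQx$. Probability and expectation are denoted by $\Prob$ and $\E$.

\section{Problem Formulation}\label{sec:problem}

\subsection{System Dynamics and Constraints}
The subsystems $i\in\mc V=\{1,\dots,n\}$ evolve as
\begin{equation}\label{eq:dyn}
x_i[k+1]=f_i(x_i[k],u_i[k]),\qquad u_i[k]\in\mc U_i,
\end{equation}
with $x_i[0]=x_{0,i}\in\mathbb R^{d_i}$, continuous $f_i$ and closed $\mc U_i$. All trajectories below are understood to satisfy \eqref{eq:dyn}. There are finitely many state constraints
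\begin{equation}\label{eq:con}
c_\nu(x_{i\in\mc I_\nu})\le0,\qquad \mc I_\nu\subseteq\mc V,
\end{equation}
where $|\mc I_\nu|=1$ gives an uncoupled constraint. No regularity of $c_\nu$ is required. Let $\mc F$ be the set of stack vectors $x$ that satisfy \eqref{eq:con}. Nonempty sets $\mc Y_{i\in\mc V}$ are called \emph{compatible} if $\prod_i\mc Y_i\subseteq\mc F$.

\subsection{Network Topology}
Two subsystems are \emph{neighbors} if they occur in a common constraint. Neighbors know their common constraints and exchange messages synchronously. Since different components do not interact, we take the resulting graph to be connected. Let $\Delta\ge1$ bound its degrees. For $S\subseteq\mc V$, the set $\bar S$ consists of $S$ and all its neighbors.

\subsection{Control Objective}
We are given steady states $\xi_i=f_i(\xi_i,u_{\xi_i})$ with $u_{\xi_i}\in\mc U_i$ and stack vector $\xi\in\mc F$. The objective is $x[k]\to\xi$ with $x[k]\in\mc F$ for all $k$.

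\section{Main Results}\label{sec:main}

\subsection{Local Optimization Problems}
Fix a horizon $N\ge1$, and let $l_i(x_i,u_i)=\|x_i-\xi_i\|_{Q_i}^2+\|u_i-u_{\xi_i}\|_{R_i}^2$ with positive definite $Q_i,R_i$. At time $k$, subsystem $i$ minimizes
\begin{equation}\label{eq:cost}
J_i=\sum_{\kappa=k}^{k+N-1}l_i(x_i[\kappa|k],u_i[\kappa|k])+J_i^f(x_i[k+N|k])
\end{equation}
over all trajectories with $x_i[k|k]=x_i[k]$ and
\begin{equation}\label{eq:ocp}
\begin{aligned}
x_i[\kappa|k]&\in\mc C_i[\kappa|k],\quad \kappa=k,\dots,k+N-1,\\
x_i[k+N|k]&\in\mc T_i[k].
\end{aligned}
\end{equation}
The optimal value is $J_i^*[k]$, and $x_i^*[\cdot|k],u_i^*[\cdot|k]$ is a minimizer. The sets $\mc C_i[\kappa|k]$ are consistency sets as in \cite{WCD}. The terminal sets $\mc T_i[k]$ vary with time and shall eventually equal sets $\mc X_i^f$ with the usual properties.

\begin{assumption}\label{as:term}
The sets $\mc X_i^f\ni\xi_i$ are closed and compatible. The functions $J_i^f:\mathbb R^{d_i}\to\mathbb R_{\ge0}$ are continuous with $J_i^f(\xi_i)=0$. There are feedbacks $k_i^{\rm aux}:\mc X_i^f\to\mc U_i$ that leave $\mc X_i^f$ invariant and satisfy on it
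\[
J_i^f(f_i(x_i,k_i^{\rm aux}(x_i)))+l_i(x_i,k_i^{\rm aux}(x_i))\le J_i^f(x_i).
\]
\end{assumption}

The motion of the terminal sets is taken from libraries.

\begin{assumption}\label{as:lib}
For a common integer $M\ge1$, each subsystem $i$ has the following.
\begin{enumerate}
\item A countable set of \emph{waypoints} $a$, each with a nonempty closed set $\mc W(a)$. One waypoint $o_i$ has $\mc W(o_i)=\mc X_i^f$.
\item A countable set of \emph{maneuvers}. A maneuver $m$ from $a$ to $b$ specifies closed sets
\[
\mc T^0(m)=\mc W(a),\ \mc T^1(m),\dots,\ \mc T^M(m)=\mc W(b)
\]
such that every state in one set can be steered into the next in one step. Each waypoint has a \emph{hold} maneuver, whose sets are all equal.
\item An involution $m\mapsto\bar m$ that fixes the holds and sends a maneuver from $a$ to $b$ to one from $b$ to $a$.
\end{enumerate}
\end{assumption}

The maneuver $\bar m$ need not retrace $m$. Under Assumption~\ref{as:term}, the \emph{trivial library} consisting of $o_i$ and its hold always exists. Richer libraries are constructed in Section~\ref{sec:lib}.

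Each subsystem chooses weights $g_i(m)=g_i(\bar m)>0$ of total sum one. Let $w_i(a)$ be the total weight of the maneuvers that start at $a$. Each subsystem also chooses integer \emph{scores} $\phi_i(a)\ge0$ that vanish exactly at $o_i$, for instance a rounded distance to the target. A \emph{configuration} is a family $a=a_{i\in\mc V}$ of waypoints with compatible sets. Its score is $\Phi(a)=\sum_i\phi_i(a_i)$, and we write $o=o_{i\in\mc V}$.

Maneuvers $m_{i\in\mc I_\nu}$ \emph{pass} constraint $\nu$ if $c_\nu\le0$ on
\[
\prod_{i\in\mc I_\nu}\mc T^\mu(m_i)\quad\text{and on}\quad\prod_{i\in\mc I_\nu}\mc T^\mu(\bar m_i)
\]
for $\mu=0,\dots,M$. A joint maneuver $m_{i\in\mc V}$ is \emph{admissible} if it passes all constraints. Let $\mc R$ be the set of configurations from which finitely many admissible joint maneuvers lead to $o$. As admissibility is preserved under reversal, admissible joint maneuvers never leave $\mc R$. The algorithm does not use $\mc R$.

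\subsection{Distributed MPC Algorithm}\label{sec:alg}
An \emph{initialization} consists of a configuration $a(0)$ and an $N$-step trajectory $x^{\rm init}[\cdot]$ in $\mc F$ from $x_0$ with $x_i^{\rm init}[N]\in\mc W(a_i(0))$. If the subsystems start at rest at their waypoints, standing still is such a trajectory.

The time-steps $tM,\dots,tM+M-1$ form \emph{round} $t$. At its beginning, neighbors exchange one message with their current waypoint set, status and proposal. Each subsystem then selects a maneuver $m_i(t)$ from $a_i(t)$ to $a_i(t+1)$, and we say that it \emph{executes} it. This defines
\begin{equation}\label{eq:T}
\mc T_i[tM+\mu]=\mc T^\mu(m_i(t)),\qquad\mu=0,\dots,M.
\end{equation}
The selection follows three rules with a parameter $p\in(0,1)$. All random choices are independent, and a subsystem holds unless a rule says otherwise.

\emph{(R1) Formation.} A subsystem is \emph{available} if neither it nor a neighbor belongs to a still existing coalition from an earlier round. Every available subsystem volunteers with probability $p$. Each connected component of the set of volunteers becomes a \emph{coalition}.

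\emph{(R2) Descent.} An available subsystem that does not volunteer may propose a maneuver that lowers its score, by any rule based on past information. It executes the proposal if no neighbor volunteers and all its constraints are passed, whichever neighbors execute their proposals while the others hold.

\emph{(R3) Excursion.} A coalition $S$ of size $s$ holds during its first $3s$ rounds. If its total score is zero, it then dissolves. Otherwise it performs \emph{trials} of $2s$ rounds each. In a trial, each member draws a maneuver $m$ starting at its current waypoint $a_i$ with probability $g_i(m)/w_i(a_i)$. The draw is accepted if it passes all constraints involving $S$, with the non-members holding. An accepted draw is executed in the last round of the trial. The coalition dissolves after the first trial at whose end either
\begin{itemize}
\item its total score is lower than at formation (\emph{success}), or
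\item all members are at the waypoints they had at formation.
\end{itemize}

Rule (R3) needs only one message per neighbor and round. After the formation round, each member starts an echo wave labeled with its index, and waves with smaller labels extinguish the others \cite{Tel}. Only the smallest label completes. Within $2s-1$ rounds, it yields a spanning tree whose root knows $s$ and the total score, and these are broadcast in $s-1$ rounds. A trial uses one round to exchange the draws, $s-1$ rounds to collect test results and scores, and $s-1$ rounds to broadcast the decision. In both cases one round remains, in which a dissolution is announced. Thus, a member only keeps its waypoint at formation, its tree neighbors and the data of the current trial.

The consistency sets are updated as in \cite[Section~III-D]{WCD}. Fix closed sets $\mc C_i\ni0$ and put $\mc C_i[k+N|k]:=\mc T_i[k]$. For $\kappa=k+1,\dots,k+N$, let $\mc C_i'=x_i^*[\kappa|k]\oplus\mc C_i$. Subsystem $i$ sets $\mc C_i[\kappa|k+1]=\mc C_i'$ if all its constraints hold whenever
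\begin{equation}\label{eq:test}
x_i\in\mc C_i',\qquad x_j\in\mc C_j'\cup\mc C_j[\kappa|k]\quad(j\ne i).
\end{equation}
Otherwise it keeps $\mc C_i[\kappa|k]$. The complete algorithm reads:
\begin{enumerate}
\item[1.] Take an initialization and closed compatible sets $\mc C_i[\kappa|0]\ni x_i^{\rm init}[\kappa]$, $\kappa<N$. Singletons always qualify. Set $k=0$.
\item[2.1.] If $k=tM$, select $m_i(t)$ by (R1)--(R3).
\item[2.2.] Solve \eqref{eq:cost}--\eqref{eq:ocp} in parallel and apply $u_i^*[k|k]$.
\item[2.3.] Exchange predictions and sets with the neighbors, update by \eqref{eq:test}, increase $k$ and return to step~2.1.
\end{enumerate}

\subsection{Guarantees and Properties of the DMPC Algorithm}
We begin with the properties that hold for every outcome of the random choices.

\begin{lemma}\label{lem:safe}
Under Assumptions~\ref{as:term} and~\ref{as:lib} and for any initialization, all executed joint maneuvers are admissible, all local problems have minimizers, and $x[k]\in\mc F$ for all $k$.
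\end{lemma}
\begin{proof}
Let $a(t)$ be a configuration and fix a constraint $\nu$. If all subsystems in $\mc I_\nu$ hold, it is passed. They are mutual neighbors, and the non-members adjacent to a coalition hold throughout its existence. Hence, if one of them moves under (R3), the constraint was tested in that trial. If one moves under (R2), it has tested the combination that is executed. So the joint maneuver is admissible and $a(t+1)$ is a configuration. By induction, the sets $\mc T_i[k]$ are compatible for all $k$.

The update \eqref{eq:test} preserves compatibility. Indeed, for each constraint either all sets are kept, or a subsystem that switches has tested both options of all the others.

The initial trajectory is feasible at $k=0$. Both options for $\mc C_i[\kappa|k+1]$ contain $x_i^*[\kappa|k]$, and by \eqref{eq:T} some input steers $x_i^*[k+N|k]$ into $\mc T_i[k+1]$. Appending this input to the shifted minimizer gives a feasible candidate at time $k+1$. Minimizers exist because the feasible input sequences form a closed set and $J_i$ is continuous and coercive in them. Finally, $x[k]\in\prod_i\mc C_i[k|k]\subseteq\mc F$.
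\end{proof}

Next, we study a single coalition. A connected set $S$ is \emph{improving} at $a\in\mc R$ if finitely many admissible joint maneuvers, in which all subsystems outside $S$ hold, lead from $a$ to a lower score. This depends only on the waypoints in $\bar S$. The set $\mc V$ is improving at every $a\in\mc R\setminus\{o\}$. The \emph{lifetime} $D$ of a coalition is the number of rounds in which it exists. The next assumption is needed only for the quantitative results.

\begin{assumption}\label{as:fin}
Every library has at most $K\ge2$ maneuvers, the weights $g_i$ are uniform, and for an integer $q\ge2$
\[
p=\frac1{12\Delta(5qK^2)^q}.
\]
We abbreviate $\Lambda:=4K^2/p=48\Delta K^2(5qK^2)^q$.
\end{assumption}

\begin{lemma}\label{lem:exc}
Let Assumptions~\ref{as:term} and~\ref{as:lib} hold, and let a coalition $S$ of size $s$ form at given waypoints in $\bar S$. Then $\E D<\infty$. If $S$ is improving at these waypoints, it succeeds with positive probability. Under Assumption~\ref{as:fin}, that probability is at least $K^{-2s}$, and every coalition satisfies $\E D^q\le(5qK^2)^{qs}$.
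\end{lemma}
\begin{proof}
Continue the trials forever. The waypoints of $S$ then form a Markov chain $P$ with initial state $a$. Let $w(b)=\prod_{i\in S}w_i(b_i)$, which is a probability distribution. For $b\ne b'$, the conductance $w(b)P(b,b')$ is the sum of $\prod_{i\in S}g_i(m_i)$ over the accepted draws from $b$ to $b'$. Reversal preserves weights and acceptance, so the chain is reversible with respect to $w$. By Kac's formula \cite[Ch.~21]{LP}, the first return time $\theta\ge1$ to $a$ has mean at most $1/w(a)$. Since
\begin{equation}\label{eq:D}
D\le3s+2s\theta\le5s\theta,
\end{equation}
we get $\E D<\infty$. If $S$ is improving, a state $b$ of lower score is accessible. The coalition succeeds whenever the chain visits $b$ before returning to $a$, which has positive probability.

Let Assumption~\ref{as:fin} hold. There are at most $K^s$ states, and positive conductances are at least $K^{-s}$. The effective resistance $\rho$ between two communicating states $a\ne b$ is therefore at most $K^{2s}$. We use two standard identities \cite[Ch.~9--10]{LP}. The probability of reaching $b$ before returning to $a$ is $1/(w(a)\rho)$, and the mean commute time is $\rho$ times the total weight of the communicating class. The first gives the success probability. By the second and Kac's formula, the first positive time $\theta$ at $a$ has mean at most $K^{2s}$ from every state of the class.

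Let $B_r$ be the maximum of $\E\binom{\theta+r-1}{r}$ over these initial states, so $B_0=1$. The identity
\[
\binom{\theta+r-1}{r}=\sum_{v=0}^{\theta-1}\binom{\theta-v+r-2}{r-1}
\]
and the Markov property at time $v$ give $B_r\le K^{2s}B_{r-1}$. Hence $\E\theta^q\le q!\,K^{2sq}$. Now \eqref{eq:D}, $q!\le q^q$ and $5qs\le(5q)^s$ yield the bound on $\E D^q$.
\end{proof}

The course of a coalition $S$ depends only on its own draws and on the waypoints in $\bar S$ at formation. For the analysis, we may therefore make all its draws at formation. Let $\mc H_t$ be the history before round $t$, including the entire course of all coalitions formed before $t$. Let $\hat a(t)$ be the configuration obtained from $a(t)$ if these coalitions finish and everybody else holds. It is determined by $\mc H_t$ and lies in $\mc R$ if $a(0)$ does. A \emph{gain} in round $t$ is a descent executed in that round or a successful coalition formed in it. The configuration $\hat a$ changes only through gains, and each gain lowers $\Phi(\hat a)$ by at least one.

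The \emph{settling round} $\tau$ is the first round from which on every subsystem $i$ holds at $o_i$ forever. In particular, $\mc T_i[k]=\mc X_i^f$ for $k\ge\tau M$.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:term} and~\ref{as:lib} hold, let $p\in(0,1)$, and take an initialization with $a(0)\in\mc R$. Then the algorithm is recursively feasible and satisfies all constraints. Almost surely, $\tau<\infty$ and $x[k]\to\xi$. If $a(0)=o$, then $\tau=0$ and convergence is sure. If all $x_0$ in a neighborhood of $\xi$ lie in $\prod_i\mc X_i^f$ and are initialized with $a(0)=o$ and the feedbacks $k_i^{\rm aux}$, then $\xi$ is also Lyapunov stable.
\end{theorem}
\begin{proof}
Recursive feasibility and constraint satisfaction are Lemma~\ref{lem:safe}.

\emph{Finite settling round:} Fix $a\in\mc R\setminus\{o\}$. If a coalition $S$ forms in a round $t$ with $\hat a(t)=a$, then $a(t)=a$ on $\bar S$. Its lifetime $D_S$ thus has a law that depends only on $S$ and $a$. By Lemma~\ref{lem:exc}, there is $v_0$ with
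\[
\sum_S\sum_{v>v_0}\Prob(D_S>v)\le\tfrac12 .
\]
Condition on $\mc H_t$ with $\hat a(t)=a$. Choose a round $T\ge t+v_0$ by which all coalitions formed before $t$ have dissolved. With probability at least $1/2$, no coalition formed in a round $t'\in[t,T-v_0)$ with $\hat a(t')=a$ exists in round $T$. With conditional probability at least $(1-p)^{nv_0}$, nobody volunteers in the $v_0$ rounds before $T$.

In that case, either a gain has occurred, or all subsystems are available in round $T$ at configuration $a$. Then $\mc V$ becomes a coalition with probability $p^n$ and succeeds with a positive probability that depends only on $a$. So the probability of a gain by round $T$ has a positive lower bound that depends only on $a$. Repeating the argument from round $T+1$ shows that a gain occurs almost surely. After at most $\Phi(a(0))$ gains we have $\hat a=o$. The coalitions existing then dissolve in finite time, and later ones have score zero. Hence $\tau<\infty$. If $a(0)=o$, everybody holds from the start.

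\emph{Convergence and stability:} For $k\ge\tau M$, the candidate in Lemma~\ref{lem:safe} can be completed by $k_i^{\rm aux}$. This gives
\begin{equation}\label{eq:dec}
J_i^*[k+1]\le J_i^*[k]-l_i(x_i[k],u_i[k]).
\end{equation}
The stage costs are therefore summable, and $x_i[k]\to\xi_i$. For the initialization by $k_i^{\rm aux}$, Assumption~\ref{as:term} and \eqref{eq:dec} give $\|x_i[k]-\xi_i\|_{Q_i}^2\le J_i^*[0]\le J_i^f(x_{0,i})$ for all $k$. Stability follows from the continuity of $J_i^f$.
\end{proof}

\begin{remark}
Every $x_0\in\mc X_N^0$ has an initialization with $a(0)=o$, and the scheme then reduces to that of \cite{WCD}. Some condition on the initialization near $\xi$ is needed for Lyapunov stability there as well. Otherwise, consistency sets around a detour can force the state away even from $x_0=\xi$.
\end{remark}

The preceding proof waits for a coalition of all subsystems and gives no useful time bound. To obtain one, we must show that small improving sets get their turn although other coalitions keep forming and may last very long. Let $D_j(t)$ be the lifetime of the coalition that $j$ joins in round $t$, with $D_j(t)=0$ if there is none.

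\begin{lemma}\label{lem:win}
Let Assumptions~\ref{as:term}--\ref{as:fin} hold and $a(0)\in\mc R$. Then
\begin{equation}\label{eq:mom}
\E[D_j(t)^q\mid\mc H_t]\le\sigma:=\frac1{8\Delta}.
\end{equation}
Moreover, given $\mc H_t$, let $S$ be improving at $\hat a(t)$, let $s=|S|$, and let $T=t+W-1$ for an integer $W\ge1$. Suppose that no coalition that was formed before $t$ and meets $\bar S$ exists in round $T$. Then, with probability at least $\Lambda^{-s}$, the rounds $t,\dots,T$ contain a gain that meets $\bar S$ and has at most $\max\{W,s\}$ participants.
\end{lemma}
\begin{proof}
At most $(4\Delta)^{r-1}$ connected sets of size $r$ contain $j$. Indeed, there are at most $4^{r-1}$ rooted ordered trees with $r$ vertices, and each has at most $\Delta^{r-1}$ embeddings rooted at $j$. Each such set becomes a coalition with probability at most $p^r$. By Lemma~\ref{lem:exc}, the left side of \eqref{eq:mom} is at most $\sum_{r\ge1}(4\Delta)^{r-1}(12\Delta)^{-r}=\sigma$.

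We claim that for all rounds $t'\ge t$ and all $v\ge1$
\begin{equation}\label{eq:prod}
\Prob\big(D_j(t')\le v\ \forall j\in\bar S\mid\mc H_{t'}\big)\ge(1-\sigma v^{-2})^{|\bar S|}.
\end{equation}
Go through $j\in\bar S$ one at a time. Reveal whether $j$ volunteers and, if so, its coalition and the draws of that coalition. This also reveals that the adjacent subsystems do not volunteer. Suppose all lifetimes revealed so far are at most $v$. If the decision of the next $j$ is already known, then $D_j(t')\le v$. Otherwise, its coalition can only contain subsystems whose decisions and draws are still unrevealed. The proof of \eqref{eq:mom} then applies conditionally, and Markov's inequality bounds the probability of $D_j(t')>v$ by $\sigma v^{-2}$. This proves \eqref{eq:prod}.

Let $G$ be the event that $D_j(T-v)\le v$ for all $j\in\bar S$ and $v=1,\dots,W-1$. We have $|\bar S|\le2\Delta s$ and $\prod_{v\ge1}(1-\sigma v^{-2})\ge1-2\sigma$. Successive conditioning in \eqref{eq:prod} therefore gives
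\[
\Prob(G\mid\mc H_t)\ge(1-2\sigma)^{2\Delta s}\ge2^{-s}.
\]
On $G$, every coalition that is formed in rounds $t,\dots,T-1$ and meets $\bar S$ has dissolved before round $T$. Its size is at most its lifetime, hence at most $W$. If these rounds contain a gain that meets $\bar S$, we are done. Otherwise, $a(T)=\hat a(t)$ on $\bar S$, and all members of $S$ are available in round $T$. Then $S$ becomes a coalition with probability at least $p^s(1-p)^{\Delta s}\ge(p/2)^s$, and it succeeds with probability at least $K^{-2s}$. The product of the three bounds is $\Lambda^{-s}$.
\end{proof}

The \emph{deadlock size} $h$ is the least positive integer such that every $a\in\mc R\setminus\{o\}$ has an improving set of size at most $h$. The \emph{local deadlock size} $\bar h$ is the least positive integer such that, for every $a\in\mc R$, every $i$ with $a_i\ne o_i$ lies in an improving set of size at most $\bar h$. Both depend on the libraries and scores, and $h\le\bar h\le n$.

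As an illustration, consider robots with distinct targets whose waypoints are parking bays beside unobstructed aisles, with scores in $\{0,1\}$. Suppose each robot can drive between any two of its bays and has one bay that nobody else uses. Descent alone deadlocks when two robots occupy each other's targets. Still $\bar h\le2$, because the occupant of a target can retreat to its own bay.

\begin{theorem}\label{thm:time}
Let Assumptions~\ref{as:term}--\ref{as:fin} hold, and take an initialization with $a(0)\in\mc R$.
\begin{enumerate}
\item[(a)] The settling round satisfies
\begin{equation}\label{eq:time}
\E\tau\le3\,n^{1/(q-1)}\,\Phi(a(0))\,\Lambda^h .
\end{equation}
\item[(b)] Let $q\ge5$, let all scores be at most $\bar\phi\ge1$, and let $\tau_i$ be the number of rounds in which $i$ does not hold at $o_i$. Then $\frac1n\sum_i\E\tau_i\le C$, where $C$ depends only on $\Delta,K,q,\bar\phi$ and $\bar h$.
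\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Settling round:} We may assume $a(0)\ne o$. Divide the rounds into windows $\ell=0,1,\dots$ of length $W=\lceil n^{1/(q-1)}\rceil$. Call a window \emph{obstructed} if a coalition formed before it exists in its last round. This is determined by $\mc H_{\ell W}$. A coalition obstructs at most $\lfloor D/W\rfloor\le(D/W)^q$ windows. By \eqref{eq:mom}, the coalitions formed in window $\ell$ obstruct, in expectation given $\mc H_{\ell W}$, at most $nW\sigma W^{-q}\le1/8$ windows.

Let $\ell^*$ be the first unobstructed window that starts with $\hat a=o$. Let $\hat\ell=\min\{\ell^*,\ell_0\}$ for a fixed $\ell_0$, so the event $\{\ell<\hat\ell\}$ is determined by $\mc H_{\ell W}$. Each obstructed window before $\hat\ell$ is due to a coalition formed in a window before $\hat\ell$. The expected number of these windows is thus at most $\E\hat\ell/8$.

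Each unobstructed window before $\hat\ell$ starts with $\hat a\ne o$. By Lemma~\ref{lem:win}, it contains a gain with conditional probability at least $\Lambda^{-h}$. As there are at most $\Phi(a(0))$ gains in total,
\[
\E\hat\ell\le\tfrac18\E\hat\ell+\Phi(a(0))\Lambda^h .
\]
Letting $\ell_0\to\infty$ gives $\E\ell^*\le\frac87\Phi(a(0))\Lambda^h$. All coalitions formed before window $\ell^*$ have dissolved by its end, and later ones have score zero. Hence $\tau\le(\ell^*+1)W$. With $W\le2n^{1/(q-1)}$ and $\Lambda\ge48$, this yields \eqref{eq:time}.

\emph{Average unsettled time:} Let $y(t)=\E\Phi(\hat a(t))$, which is nonincreasing. Let $\beta=(\Delta+1)^{\bar h}$, which bounds the size of any ball of radius $\bar h$ in the graph. Fix $W\ge\bar h$ and $t$, and put $T=t+W-1$. At least $\Phi(\hat a(t))/\bar\phi$ subsystems have $\hat a_i(t)\ne o_i$. For each of them, choose an improving set $S_i\ni i$ of size at most $\bar h$. Any subsystem lies in at most $\beta$ of the sets $\bar S_i$.

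By \eqref{eq:mom}, the expected number of $i$ for which $\bar S_i$ meets a coalition that was formed before $t$ and exists in round $T$ is at most
\[
\beta n\sum_{v\ge W}\sigma v^{-q}\le\beta nW^{1-q}.
\]
Lemma~\ref{lem:win} applies to all other $S_i$. A gain with at most $W$ participants is counted for at most $\beta W$ of them. Therefore,
\[
y(t+W)\le y(t)-\frac{\Lambda^{-\bar h}}{\beta W}\Big(\frac{y(t)}{\bar\phi}-\beta nW^{1-q}\Big).
\]
Put $\gamma=1/(\beta\bar\phi\Lambda^{\bar h})$. Iterating $W^2$ times from $y(0)\le n\bar\phi$ gives
\[
y(W^3)\le n\bar\phi\,(e^{-\gamma W}+\beta W^{1-q}).
\]
This holds for all $W\ge\bar h$. Since $(W+1)^3-W^3\le7W^2$ and $q\ge5$, we obtain $\sum_ty(t)\le nC/2$ with
\[
C:=2\bar\phi\Big(\bar h^3+7\sum_{W\ge1}\big(W^2e^{-\gamma W}+\beta W^{-2}\big)\Big).
\]

Suppose $i$ does not hold at $o_i$ in round $t$. Then $\hat a_i(t)\ne o_i$, or $i$ belongs to a coalition that had positive score at formation. Such a coalition, formed in round $t'$, has a member $j$ with $\hat a_j(t')\ne o_j$. It accounts for at most $D_j(t')^2$ pairs $(i,t)$. By \eqref{eq:mom}, we conclude $\sum_i\E\tau_i\le(1+\sigma)\sum_ty(t)\le nC$.
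\end{proof}

\begin{remark}
Inequality \eqref{eq:dec} holds whenever $i$ holds at $o_i$, and $l_i\le J_i^*[k]$ holds always. If $J_i^*[k]\le\bar J$ for all $i$ and $k$, summation gives $\sum_kl_i\le\bar J(1+M\tau_i)$. Part~(b) then bounds the mean closed-loop cost per subsystem by $\bar J(1+MC)$.
\end{remark}

\begin{remark}
If members record their accepted draws, they can postpone the execution rounds to the end of the excursion and hold instead when it fails. Lifetimes and outcomes are unchanged, and so are all bounds. Unsuccessful coalitions then do not move their terminal sets.
\end{remark}

\subsection{Determination of Waypoints and Maneuvers}\label{sec:lib}
We now construct libraries for which the condition $a(0)\in\mc R$ follows from a property of the plant alone.

\begin{assumption}\label{as:ctrl}
The sets $\mc U_i$ are compact, $\mc X_i^f$ is a compact neighborhood of $\xi_i$, and $\prod_i\mc X_i^f\subseteq\intF$. There are sets $\mc Z_i\ni\xi_i$ of steady states and an integer $M_0\ge1$ with the following property. For all $z\in\mc Z_i$ and $\eta>0$, there is $\delta>0$ such that any state within distance $\delta$ of $z$ can be steered to any such state in $M_0$ steps while staying within distance $\eta$ of $z$.
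\end{assumption}

By the implicit function theorem, the last property holds with $M_0=\max_id_i$ if $f_i$ is continuously differentiable, its linearizations on $\mc Z_i$ are controllable, and the steady inputs are interior to $\mc U_i$.

Let $\mc Z=\prod_i\mc Z_i$. Two points of $\mc Z$ are \emph{linked} if each can be steered to the other in $M_0$ steps within $\intF$. Let $\mc Z^\xi$ be the set of points joined to $\xi$ by a finite chain of links.

Under $k_i^{\rm aux}$, the function $J_i^f$, which is bounded on $\mc X_i^f$, drops by a fixed amount per step outside any given ball around $\xi_i$. Together with Assumption~\ref{as:ctrl}, this yields $M\ge3M_0$ such that every state in $\mc X_i^f$ can be steered to $\xi_i$ in $M$ steps within $\mc X_i^f$, for all $i$. Given an initial trajectory that ends in $z_0\in\mc Z$, subsystem $i$ proceeds as follows.
\begin{enumerate}
\item Besides $o_i$, take as waypoints a countable dense subset of $\mc Z_i$ that contains $\xi_i$ and $z_{0,i}$, with $\mc W(a)=\{a\}$. Include all holds.
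\item For each ordered pair $(a,b)$ of these points, choose a countable dense subset $\mc P_{ab}$ of the possibly empty set of $M$-step state trajectories from $a$ to $b$. Each $(\zeta,\zeta')\in\mc P_{ab}\times\mc P_{ba}$ is a maneuver with sets $\{\zeta[\mu]\}$ and reverse $(\zeta',\zeta)$.
\item Add a maneuver from $o_i$ to $\xi_i$. Its set $\mc T^\mu$ is the compact set of states that can be steered to $\xi_i$ in $M-\mu$ steps within $\mc X_i^f$. Its reverse has the sets $\{\xi_i\},\mc X_i^f,\dots,\mc X_i^f$.
\end{enumerate}
These steps use neither the state constraints nor the models of other subsystems.

\begin{proposition}\label{prop:region}
Let Assumptions~\ref{as:term} and~\ref{as:ctrl} hold and use these libraries. If $z_0\in\mc Z^\xi$, then $a(0):=z_0$ lies in $\mc R$, and Theorem~\ref{thm:conv} applies. Moreover:
\begin{enumerate}
\item[(a)] $\mc Z^\xi$ contains the connected component of $\xi$ in $\mc Z\cap\intF$.
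\item[(b)] Suppose $\mc Z_i=\mathbb R^{d_i}$ and every step of \eqref{eq:dyn} can be undone by one step. Then $\mc Z^\xi$ is exactly the set of states from which some trajectory in $\intF$ converges to $\xi$. From each of them, the algorithm initialized by standing still converges almost surely, for any $N\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $z_0,z_1,\dots,z_r=\xi$ be a chain of links. Choose $\eta$ such that the product of the closed $\eta$-balls around the components of each $z_j$ lies in $\intF$. Let $\delta$ be valid for all these components. Choose configurations $a^j$ of point waypoints within $\delta$ of $z_j$, with $a^0=z_0$ and $a^r=\xi$.

Steer from $a^j$ to $z_j$, follow the link, steer from $z_{j+1}$ to $a^{j+1}$, and rest. This is an $M$-step trajectory in $\intF$, and one in the opposite direction is obtained likewise. As $\intF$ is open, the components of both can be replaced by sufficiently close elements of the sets in step~2. The result is an admissible joint maneuver from $a^j$ to $a^{j+1}$. The joint maneuver from $\xi$ to $o$ in step~3 is admissible because all sets involved lie in the sets $\mc X_i^f$. Hence $z_0\in\mc R$.

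By Assumption~\ref{as:ctrl}, every point of $\mc Z\cap\intF$ is linked to all sufficiently close points of $\mc Z$. The classes of points joined by chains are therefore relatively open, which gives (a). In case (b), consecutive states of a trajectory in $\intF$ are linked, by taking one step and resting. If the trajectory converges to $\xi$, its late states are linked to $\xi$. Conversely, a chain of links followed by rest at $\xi$ is such a trajectory.
\end{proof}

\begin{remark}
The set in (b) contains $\mc X^0_{N'}$ for every $N'$, since a strictly feasible trajectory into the terminal sets can be continued by $k_i^{\rm aux}$. The omni-directional robots of \cite{WCD}, discretized exactly, meet the conditions on the dynamics. They satisfy $f_i(x,0)=x$ and $f_i(f_i(x,u),-u)=x$, their input sets are symmetric boxes, and $\partial_uf_i(x,0)$ is invertible. The libraries above are in general infinite, so Theorem~\ref{thm:time} does not apply to them directly. The proof uses only finitely many maneuvers, however, so finite sublibraries suffice for each $z_0$.
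\end{remark}

\section{Example}\label{sec:example}

We show that the linear dependence on $n$ and the exponential dependence on $h$ in \eqref{eq:time} are both unavoidable. The construction follows the principle of the Chinese rings puzzle.

Let $r\ge3$ and $h\ge1$ be integers, let $L=4r$, and let $n$ be a multiple of $h$. Consider scalar integrators $x_i[k+1]=x_i[k]+u_i[k]$ with $|u_i|\le1$, $x_{0,i}=0$ and $\xi_i=L$. Arrange them in $n/h$ ordered groups of $h$ members, and call the first member of each group its \emph{head}. The states $x,x'$ of consecutive members of a group must satisfy
\begin{equation}\label{eq:maze}
\min\{1-|x-(4j-2)|,\ |x'-e_j|-1\}\le0
\end{equation}
for $j=1,\dots,r$, where $e_j=L$ for odd $j$ and $e_j=0$ for even $j$. The states $x,x'$ of consecutive heads must satisfy
\begin{equation}\label{eq:gate}
\min\{|x-L|,\ |x'|\}-1\le0 .
\end{equation}
We can take $\Delta=3$. Assumption~\ref{as:term} holds with $Q_i=R_i=1$, $\mc X_i^f=[L-\frac12,L+\frac12]$, $k_i^{\rm aux}(x)=L-x$ and $J_i^f(x)=2(x-L)^2$.

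The waypoints are the points $0,4,\dots,L-4$ and $o_i$, which we regard as located at $L$. Scores are $0$ or $1$. Adjacent waypoints are joined in both directions by maneuvers with $M=5$, consisting of one step to the center of the initial set and four unit steps. Including the holds, there are $K=3r+1$ maneuvers.

\begin{proposition}\label{prop:lower}
In this network, the initial configuration lies in $\mc R$ and the deadlock size is at most $h$. Every trajectory in $\mc F$ from $x_0$ into the terminal sets has at least
\begin{equation}\label{eq:lower}
\frac nh\Big(\frac{K-4}3\Big)^h
\end{equation}
steps.
\end{proposition}
\begin{proof}
\emph{Deadlock size:} If $x$ lies in a waypoint set, \eqref{eq:maze} holds for every $x'$. Thus, as far as \eqref{eq:maze} is concerned, a member can move between the waypoints $4(j-1)$ and $4j$ while everybody else holds, provided that its successor, if any, holds at $e_j$. By induction from the last member, each member can be brought to any waypoint by moves of itself and later members. Treating the members from first to last brings the whole group to its targets.

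Given a configuration $a\ne o$, take the first group with positive score. If its head is at the target, the head need not move. Otherwise the preceding head, if any, is at its target, and by \eqref{eq:gate} the following head, if any, is at $0$. So \eqref{eq:gate} does not restrict the head. In both cases the group can reach its targets on its own and is improving. Repeating this shows that every configuration lies in $\mc R$.

\emph{Length:} A \emph{crossing} is a passage of a state from at most $1$ to at least $L-1$, or conversely. It takes at least $4r-2$ steps. During a crossing, the state visits all intervals $(4j-3,4j-1)$, and the first visits occur in monotone order. By \eqref{eq:maze}, the successor is then within distance one of $e_j$, so it completes $r-1$ consecutive crossings. A crossing of a head therefore takes at least $(r-1)^{h-1}(4r-2)\ge(r-1)^h+1$ steps.

Let $T_g$ be the first time at which the head of group $g$ is at least $L-1$. Then $T_1\ge(r-1)^h$. By \eqref{eq:gate}, the next head is at most $1$ at all times before $T_g$, so $T_{g+1}-T_g\ge(r-1)^h$. Summing over the groups and using $r-1=(K-4)/3$ gives \eqref{eq:lower}.
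\end{proof}

Consequently, the schemes of \cite{WCD,WCD2} cannot be initialized on this network unless their horizon is at least \eqref{eq:lower}. The present scheme converges almost surely with $N=1$ from standstill. Under Assumption~\ref{as:fin}, it satisfies $\E\tau\le n^{1+1/(q-1)}K^{O(qh)}$, while by \eqref{eq:lower} every controller needs $nK^{\Omega(h)}$ steps.

\section{Conclusion}\label{sec:conclusion}

For subsystems that can wait and reverse their maneuvers, parallel DMPC with consistency constraints does not need an initial trajectory to the target. With finite libraries, the expected settling time is exponential only in the deadlock size, and no controller can avoid this dependence. Three limitations remain. A safe initial trajectory to some waypoints is still required. On the enlarged region, convergence is almost sure rather than sure. Finally, the value of $p$ in Assumption~\ref{as:fin} is very conservative, and we have not evaluated the scheme numerically. We leave open whether the factor $n^{1/(q-1)}$ can be removed and what the exact constant in the exponent is.

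\end{document}
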